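# The width threshold of spectral methods with analytic tangent features

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for spectral regularization with independently sampled random features require at least $1/\lambda$ features at regularization level $\lambda$. For gradient descent this means one neuron per iteration. We ask how many neurons the neural tangent kernel (NTK) of a shallow network actually needs, when the weights are Gaussian and the input dimension is fixed. The answer is governed by the sector in which the activation function is holomorphic. For a sector of half-angle $\alpha$, every width $\lambda^{-a}$ with

$$a>\theta(\alpha)=\frac2\pi\int_0^{\pi/2}(\cos\eta)^{4\alpha/\pi}\,d\eta$$

recovers the risk bound of the full kernel method. This holds for every input distribution with finite moments, and also for the NTK of a neural operator. The threshold equals $1/2$ for tanh, sigmoid, softplus and SiLU, and $2/\pi$ for erf and GELU. We prove that both values are sharp for Gaussian inputs in every dimension, and we determine the exact worst-case risk exponent at every smaller polynomial width.

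## 1 Introduction

Random feature approximation (RFA) replaces a kernel by a Monte Carlo average of $M$ terms (Rahimi and Recht, 2007). Combined with an iterative solver, it has two computational parameters, the width $M$ and the number of iterations $T$. The second acts as a regularization parameter, with $\lambda=1/T$ for gradient descent and $\lambda=1/T^2$ for accelerated methods. One would like to know how wide the model must be for these iterations to be fully effective.

For kernel ridge regression (KRR) and targets in the reproducing kernel Hilbert space (RKHS), Rudi and Rosasco (2017) showed that $M\gtrsim\lambda^{-1}\log(1/\lambda)$ suffices. Lanthaler and Nelsen (2023) removed the logarithm. Nguyen and Mücke (2025, 2026) treated general spectral methods and sums of operator-valued integral kernels, in order to cover the NTKs of networks and neural operators. Wang (2026) extended the theory for KRR to harder misspecified problems. Without further hypotheses, all these results need $M\gtrsim1/\lambda$. For Fourier features on worst-case data, this order is necessary for spectral approximation (Avron et al., 2017). Fewer features suffice under leverage score sampling (Bach, 2017), under a uniform bound on the leverage scores (Rudi and Rosasco, 2017), or under concentration hypotheses on the features (Defilippis et al., 2024).

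A separate literature studies the approximation power of linearized networks with analytic activations, using prescribed or suitably sampled inner weights (Fu and Wang, 2026; Li et al., 2026; Ming and Yu, 2026). Our question is different, because the weight distribution is a fixed Gaussian and the regularization limits the size of the coefficients.

Nguyen and Mücke (2025) illustrate their theorem with a heat plot of the test error of NTK features over the $(M,T)$-plane, using standard normal inputs. We ask for the asymptotic shape of such a plot, and whether it depends on the activation function.

**Contribution.** We show that the worst-case risk over the RKHS ball at width $M=\lambda^{-a}$ is $\lambda^{E_\alpha(a)+o(1)}$. The function $E_\alpha$ is explicit and reaches $1$ exactly at $a=\theta(\alpha)<1$. The upper bound covers all ridge features that are holomorphic in a sector, and all spectral methods of qualification at least $1/2$. The matching lower bound covers six standard activations. In particular, $T$ steps of gradient descent need $T^{1/2+o(1)}$ tanh neurons or $T^{2/\pi+o(1)}$ GELU neurons. To our knowledge these exponents are new.

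*Table 1. Width that guarantees excess risk $O(n^{-1/2})$ from $n$ samples, for targets in the RKHS and $\lambda\simeq n^{-1/2}$, without reweighting the features.*

| Reference | $M$ | Method | Features |
|---|---|---|---|
| Rudi and Rosasco (2017), Wang (2026) | $\sqrt n\log n$ | KRR | bounded |
| Lanthaler and Nelsen (2023) | $\sqrt n$ | KRR | bounded |
| Nguyen and Mücke (2025, 2026) | $\sqrt n\log n$ | spectral | bounded |
| This paper (sharp exponent) | $n^{1/4+\epsilon}$ | spectral | tanh, sigmoid, softplus, SiLU |
| This paper (sharp exponent) | $n^{1/\pi+\epsilon}$ | spectral | erf, GELU |

The method comes from weighted potential theory. Our $\theta(\alpha)$ is an analogue, for bounded functions on a sector, of the Mhaskar–Rakhmanov–Saff number (Saff and Totik, 1997). Building the extremal potential by superposition over growing supports is an idea of Buyarov and Rakhmanov (1999). Related arguments give optimal rates for the extrapolation and approximation of analytic functions (Demanet and Townsend, 2016; Batenkov et al., 2018; Hayakawa and Tanaka, 2019).

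Section 2 fixes the setting, Section 3 states the results, and Section 4 applies them to neural operators. All proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(\rho_X;\mathcal Y)$, and $|\cdot|$ for Euclidean norms. The order on self-adjoint operators is $\preceq$. "With high probability" (w.h.p.) means with probability tending to one. We write $X_n=O_P(b_n)$ if for each $\delta>0$ there is a $C$ with $\mathbb P(X_n>Cb_n)\le\delta$ for all large $n$.

## 2 Setup

We observe $n$ independent pairs $(x_j,y_j)$ from a distribution $\rho$ on $\mathcal X\times\mathcal Y$, with marginal $\rho_X$ and regression function $g_\rho$. The output space is a separable space $\mathcal Y=L^2(\mathcal T)$ over a probability space $\mathcal T$. If $\mathcal T$ is a single point, then $\mathcal Y=\mathbb R$.

### 2.1 Tangent features and their angle

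Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$. Draw $\omega_1,\dots,\omega_M$ from $\mu$, independently of each other and of the data, and let $\mu_M$ be their empirical measure. Following Nguyen and Mücke (2025), we consider

$$K_\infty(x,\tilde x)=\sum_{i=1}^p\int\varphi^{(i)}(x,\omega)\otimes\varphi^{(i)}(\tilde x,\omega)\,d\mu(\omega),$$

and the kernel $K_M$ obtained by replacing $\mu$ with $\mu_M$. The main example is their NTK on $\mathcal X=\mathbb R^d$, with the $p=d+2$ features

$$\sigma(\omega^\top x),\qquad \tau x^{(i)}\sigma'(\omega^\top x)\quad(1\le i\le d),\qquad \tau\gamma\,\sigma'(\omega^\top x).\tag{2.1}$$

Here $\tau,\gamma\in\mathbb R$ are arbitrary. The choice $\tau=0$ is the usual random feature model.

**Definition 2.1 (Angle).** Let $0<\alpha\le\pi/2$. A function $\sigma\in C^\infty(\mathbb R)$ *has angle $\alpha$* if the following hold.

1. The function and each of its derivatives grow at most polynomially.
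2. Both functions $s\mapsto\sigma(\pm s)$ on $(0,\infty)$ extend holomorphically to $\{|\arg z|<\alpha\}$.
3. On each smaller sector, these extensions are bounded by $C(1+|z|)^C$ for some $C$.

**Example 1 (tanh family).** The function $\tanh$ is bounded on $\{|\arg z|\le\beta\}$ for each $\beta<\pi/2$. Hence tanh, the sigmoid $\frac12+\frac12\tanh\frac s2$, softplus $\log2+\frac s2+\log\cosh\frac s2$ and SiLU $\frac s2+\frac s2\tanh\frac s2$ have angle $\pi/2$. So do their derivatives.

**Example 2 (erf family).** We have $|e^{-z^2}|\le1$ for $|\arg z|\le\pi/4$. Hence erf, GELU $\frac s2+\frac s2\operatorname{erf}(s/\sqrt2)$ and their derivatives have angle $\pi/4$.

### 2.2 Operators and spectral regularization

Define $S:\mathbb R^{pM}\to L^2$ by $Sw=M^{-1/2}\sum_{m,i}w_{mi}\varphi^{(i)}(\cdot,\omega_m)$. Let $\widehat Sw\in\mathcal Y^n$ be the vector of values of $Sw$ at the inputs, where $\mathcal Y^n$ has the norm $\|\mathbf y\|_n^2=\frac1n\sum_j\|y_j\|_{\mathcal Y}^2$. Put $\Sigma=S^*S$ and $\widehat\Sigma=\widehat S^*\widehat S$. The integral operators of $K_M$ and $K_\infty$ are $\mathcal L_M=SS^*$ and $\mathcal L$. The effective dimension is $\mathcal N(\lambda)=\operatorname{tr}\mathcal L(\mathcal L+\lambda)^{-1}$.

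For $h\in L^2$ let $F_h(\omega)=(\langle h,\varphi^{(i)}(\cdot,\omega)\rangle)_{i\le p}$. Then

$$\langle h,\mathcal Lh\rangle=\int|F_h|^2d\mu,\qquad\langle h,\mathcal L_Mh\rangle=\int|F_h|^2d\mu_M.\tag{2.2}$$

**Definition 2.2 (Regularization function).** Fix $\kappa^2>\operatorname{tr}\mathcal L$. A family $\phi_\lambda:[0,\kappa^2]\to\mathbb R$ is *admissible* if there is a $D$ such that, for all $u$ and $\lambda$,

$$(u+\lambda)|\phi_\lambda(u)|\le D,\qquad\sqrt{u+\lambda}\,|1-u\phi_\lambda(u)|\le D\sqrt\lambda .$$

These are the usual regularization functions of qualification at least $1/2$. They include Tikhonov regularization and gradient descent with $\lambda=1/T$. With $\lambda=1/T^2$, they include Nesterov's method and Heavy-Ball in the form of the $\nu$-method, $\nu\ge1/2$ (Pagliana and Rosasco, 2019). The estimator is

$$f^M_\lambda=S\widehat w,\qquad\widehat w=\phi_\lambda(\widehat\Sigma)\widehat S^*\mathbf y.$$

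It is well defined w.h.p., by Proposition A.11.

The effect of finite width is measured by the worst regularized approximation error over the RKHS unit ball:

$$\Delta_M(\lambda):=\sup_{\|h\|\le1}\min_w\Big(\|\mathcal L^{1/2}h-Sw\|^2+\lambda|w|^2\Big)=\sup_{h\ne0}\frac{\lambda\langle h,\mathcal Lh\rangle}{\langle h,\mathcal L_Mh\rangle+\lambda\|h\|^2}.\tag{2.3}$$

The equality holds because $\min_w(\|g-Sw\|^2+\lambda|w|^2)=\lambda\langle g,(\mathcal L_M+\lambda)^{-1}g\rangle$. At infinite width, (2.3) is of order $\lambda$.

## 3 Main Results

### 3.1 Assumptions and Main Results

**Assumption 3.1 (Ridge features).** The features have the form $\varphi^{(i)}(x,\omega)=A_i(x)\,\sigma_i(\omega^\top J(x))$, pointwise on $\mathcal T$, and each $\sigma_i$ has angle $\alpha$. The measurable maps $A_i:\mathcal X\times\mathcal T\to\mathbb R$ and $J:\mathcal X\times\mathcal T\to\mathbb R^d$ have finite moments of all orders under the product measure.

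For (2.1) with an activation from Example 1 or 2, this only requires $\rho_X$ to have finite moments. An inner bias or a different weight covariance can be absorbed into $J$.

**Assumption 3.2 (Source and noise).** We have $g_\rho=\mathcal L^rh$ with $0<r\le1/2$ and $\|h\|\le R$. Moreover, $\mathbb E[\|y-g_\rho(x)\|^2_{\mathcal Y}\mid x]\le Q^2$ almost surely.

The next assumption is used only for lower bounds.

**Assumption 3.3 (Standard networks).** The features are (2.1), $\rho_X$ has finite moments, and one of the following holds.

1. The activation is in the tanh family, $\alpha=\pi/2$, and $\rho_X$ dominates a positive multiple of Lebesgue measure on some ball around $0$.
2. The activation is in the erf family, $\alpha=\pi/4$, and such a domination holds on every ball, with a multiple depending on the ball.

Standard normal inputs satisfy both conditions on $\rho_X$.

For $u\in[0,1]$ set $\chi_\alpha(u)=\frac2\pi\arccos(u^{\pi/(4\alpha)})$, and set $\chi_\alpha(u)=0$ for $u>1$. The substitution $u=(\cos\eta)^{4\alpha/\pi}$ gives

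$$\theta(\alpha):=\int_0^1\chi_\alpha=\frac2\pi\int_0^{\pi/2}(\cos\eta)^{4\alpha/\pi}d\eta,\qquad\theta\Big(\frac\pi2\Big)=\frac12,\qquad\theta\Big(\frac\pi4\Big)=\frac2\pi .$$

For $a>0$ define

$$E_\alpha(a)=1-\max_{0<u\le1}\Big[\Big(1-\frac a{\theta(\alpha)}\Big)\chi_\alpha(u)-\frac a{\theta(\alpha)\,u}\int_u^1\chi_\alpha\Big].\tag{3.1}$$

The bracket vanishes at $u=1$ and tends to $-\infty$ as $u\to0$, locally uniformly in $(\alpha,a)$. Thus $E_\alpha(a)$ is jointly continuous. It equals $1$ for $a\ge\theta(\alpha)$. For $a<\theta(\alpha)$ it is less than $1$, because $\int_u^1\chi_\alpha\le(1-u)\chi_\alpha(u)$.

In the following, the features and $\rho_X$ are fixed.

**Theorem 3.4.** Let Assumption 3.1 hold, let $\lambda\to0$, and let $M=\lambda^{-a+o(1)}$ with $a>0$.

1. If $a>\theta(\alpha)$, then w.h.p. $\Delta_M(\lambda)\le10\lambda$, that is, $\mathcal L\preceq10(\mathcal L_M+\lambda)$.
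2. For every $\epsilon>0$, w.h.p. $\Delta_M(\lambda)\le\lambda^{E_\alpha(a)-\epsilon}$.
3. Under Assumption 3.3, $\log\Delta_M(\lambda)/\log\lambda\to E_\alpha(a)$ in probability.

In parts 1 and 2 the failure probability is eventually at most $\exp(-\lambda^{-c})$, for some $c>0$. Moreover, $\mathcal N(\lambda)=O(\lambda^{-b})$ for every $b>0$.

**Theorem 3.5.** Let Assumption 3.1 hold and let $\phi_\lambda$ be admissible. Let $\lambda=n^{-t+o(1)}$ and $M=\lambda^{-a+o(1)}$ with $a,t>0$. Assume that either

- $t<1$, or
- the features are (2.1), and $\rho_X$ is supported on a cube, on which it has a density bounded above and away from zero.

Then the following hold.

1. If $a>\theta(\alpha)$, then uniformly under Assumption 3.2,
$$\|g_\rho-f_\lambda^M\|^2=O_P\big(R^2\lambda^{2r}+Q^2\mathcal N(\lambda)/n\big).$$
2. For every $a>0$ and $\epsilon>0$, the same bound holds with $\lambda^{2rE_\alpha(a)-\epsilon}$ in place of $\lambda^{2r}$.
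3. Let Assumption 3.3 hold, and let $a<\theta(\alpha)$ and $tE_\alpha(a)<1$. For every $\epsilon>0$ there are deterministic targets $g_n$ in the RKHS unit ball such that, when $g_\rho=g_n$,
$$\|g_\rho-f^M_\lambda\|^2\ge\lambda^{E_\alpha(a)+\epsilon}\qquad\text{w.h.p.}$$
The same targets work for every admissible method and every noise allowed by Assumption 3.2, including zero noise.

Taking $t=1/(2r+b)$ gives a direct comparison with the main theorem of Nguyen and Mücke (2025). For $r\le1/2$, that theorem requires $M\gtrsim n^{1/(2r+b)}\log n$.

**Corollary 3.6.** Let Assumptions 3.1 and 3.2 hold, and let $b\in(0,1]$ satisfy $2r+b>1$. Take $\lambda\simeq n^{-1/(2r+b)}$ and $M\simeq n^c$. If $c>\theta(\alpha)/(2r+b)$, then

$$\|g_\rho-f^M_\lambda\|^2=O_P\big(n^{-2r/(2r+b)}\big).$$

If Assumption 3.3 holds, $r=1/2$ and $0<c<\theta(\alpha)/(1+b)$, then the worst-case risk exceeds this rate by a positive power of $n$.

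**Discussion.**

- **Explicit exponents.** Substituting $u=\cos\eta$ and $u=\cos^2\eta$ in (3.1) gives, for $a\le\theta(\alpha)$,
$$E_{\pi/4}(a)=\frac2\pi\Big(\arcsin\sqrt{\tfrac{\pi a}2}+\sqrt{\tfrac{\pi a}2\big(1-\tfrac{\pi a}2\big)}\Big),$$
$$E_{\pi/2}(a)=1-\frac2\pi\max_{0\le\eta<\pi/2}\Big[\eta-a\Big(\tan\eta+\frac{\eta}{\cos^2\eta}\Big)\Big].$$
For example, gradient descent with $T^{1/\pi}$ GELU neurons has worst-case risk $T^{-1/2-1/\pi+o(1)}$. The exponents do not depend on $d$, $\tau$ or $\gamma$. In particular, the $d+1$ additional tangent features per neuron do not lower the threshold.

- **Mechanism.** A sample of $\lambda^{-a}$ Gaussian weights fills the ball $|\omega|^2\le2a\log(1/\lambda)$ and sees essentially nothing beyond it. By (2.2), the question is how large $F_h$ can be outside this ball when it is small inside. Along each ray, $F_h$ is holomorphic in a sector, so harmonic measure controls its growth. The threshold is reached when this growth can no longer outrun the Gaussian density.

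- **Width against time.** The threshold refers to a given $\lambda$, and longer training can compensate for a narrow model. Take $r=1/2$, uniform inputs on a cube and $M=n^c$. The risk is then $O_P(n^{-1+\epsilon})$ for every $\epsilon>0$ as soon as $tE_\alpha(c/t)\ge1$. For each $c>0$ this holds for large $t$, by Proposition A.4. For the tanh family on $[-1,1]^d$ and $c<t/2$, part 3 of Theorem 3.5 shows that the condition is also necessary.

- **Scope.** The results are asymptotic with $d$ fixed, and we do not optimize the dependence on the confidence level. Since every $b>0$ is a valid capacity exponent here, the rates in Corollary 3.6 with a fixed $b$ are benchmarks, not the minimax rates of these particular kernels. The lower bounds concern $r=1/2$.

## 4 Application to Neural Operators

Consider the two-layer neural operators of Nguyen and Mücke (2025, Section 4). The input is a function $u$ on $\mathcal T$. Each neuron acts pointwise on $J(u)=(A(u),u,c):\mathcal T\to\mathbb R^{\tilde d}$, where $A$ is a fixed operator and $c$ is a bias function. The operator-valued NTK has the features

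$$\sigma(\omega^\top J(u)),\qquad\tau J(u)^{(i)}\sigma'(\omega^\top J(u))\quad(1\le i\le\tilde d).$$

Inputs and outputs are infinite-dimensional, but the weights lie in $\mathbb R^{\tilde d}$. Theorem 3.5 therefore applies with $d=\tilde d$.

**Corollary 4.1.** Suppose that the inner weights are Gaussian, $\sigma$ and $\sigma'$ have angle $\alpha$, $J$ has finite moments, and Assumption 3.2 holds. Let $b\in(0,1]$ satisfy $2r+b>1$. Take $T\simeq n^{1/(2r+b)}$ and $M\simeq T^a$ with $a>\theta(\alpha)$. Then $T$ steps of kernel gradient descent with $K_M$ achieve excess risk $O_P(n^{-2r/(2r+b)})$.

This lowers the width needed for term $\mathcal{III}$ of their error decomposition from $T\log n$ to $T^{\theta(\alpha)+\epsilon}$. Their other two terms account for linearization and discretization, and we make no claim about them.

## 5 Conclusion

For shallow tangent features with Gaussian weights, the width needed by a spectral method is set by the holomorphic sector of the activation.

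- **Threshold.** It is $\lambda^{-1/2+o(1)}$ for the tanh family and $\lambda^{-2/\pi+o(1)}$ for the erf family.
- **Below the threshold.** The worst-case risk follows the curve (3.1), for all admissible methods.
- **Generality.** The upper bounds need only moment conditions on the inputs and cover operator-valued kernels.

We leave open the sharp exponents for $r\ne1/2$, the regime in which $d$ grows with $\log(1/\lambda)$, and the corresponding question for nonlinear training.

## A Appendix

Appendix I proves the theorems, using the deterministic estimates of Appendix II and the concentration bounds of Appendix III.

Throughout, $N=\log(1/\lambda)$ and $\lambda$ is sufficiently small. Constants $c,C$ may depend on all fixed parameters, including $\epsilon$, but not on $\lambda$, $M$ or $n$. We write

$$\omega=\sqrt{2N}\,s\,\xi,\qquad s\ge0,\quad|\xi|=1 .$$

The Gaussian density is then $(2\pi)^{-d/2}\lambda^{s^2}$. Let $\mathcal B_a=\{s^2\le a\}$. The formulas for $\chi_\beta$, $\theta(\beta)$ and $E_\beta$ will be used for all $0<\beta<2$. The function $\theta$ is continuous and strictly decreasing, with values in $(0,1)$.

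### A.1 Appendix I

We begin with the upper bound on $\Delta_M$.

**Proposition A.1.** Let Assumption 3.1 hold and let $M=\lambda^{-a+o(1)}$. Fix $0<\beta<\alpha$, $0<a'<\min(a,1)$ and $\epsilon>0$. Let $v$ be the function of Proposition A.4 for the parameters $\beta$ and $\min(a',\theta(\beta))$, and put $m_*=\inf_{s^2\ge a'}(v(s)+s^2)$. With probability at least $1-\exp(-\lambda^{-c})$,

$$\Delta_M(\lambda)\le9\lambda+CN^C(\lambda^{m_*-\epsilon}+\lambda^2).$$

*Proof.* By (2.3), it suffices to bound $\int|F_h|^2d\mu$ for all $h$ with $\|h\|\le1$ and $\int|F_h|^2d\mu_M\le\lambda$.

*Step 1: inside the ball.* Choose $\eta>0$ with $d\eta<\min(a-a',\epsilon)$. Consider the cubes $I$ of a grid of side $\lambda^\eta$ that meet $\mathcal B_{a'}$. On each of them the Gaussian density varies by a factor of at most $2$. Hence $\mu(I)\ge c\lambda^{d\eta+s^2}$ for every $\omega\in I$, and $M\mu(I)\ge\lambda^{-c}$. The number of cubes is polynomial in $1/\lambda$. So Proposition A.10 holds on all of them with the stated probability.

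By Proposition A.8, on each cube $F_h$ is within $\lambda$ of a polynomial map of fixed degree. Summing (A.8) gives

$$\int_{\bigcup I}|F_h|^2d\mu\le8\lambda+16\lambda^2\le9\lambda.\tag{A.1}$$

Then (A.9) yields $|F_h(\omega)|^2\le\lambda^{1-s^2-\epsilon}$ on $\mathcal B_{a'}$.

*Step 2: outside the ball.* Fix $\xi$ and a component $i$. By Assumption 3.1, the Cauchy–Schwarz inequality and dominated convergence, $z\mapsto F_h^{(i)}(z\xi)$ extends holomorphically to $|\arg z|<\alpha$. On $|\arg z|\le\beta$ it is bounded by $C_1(1+|z|)^{C_1}$, uniformly in $\xi$ and $h$. Set

$$G(z)=\lambda^{\epsilon/2}(1+z)^{-C_1}F^{(i)}_h(\sqrt{2N}z\xi).$$

Since $|1+z|\ge(1+|z|)/\sqrt2$ on this sector, $|G|\le1$ there. By Step 1, $|G(s)|^2\le\lambda^{1-s^2}$ for $s^2\le a'$. Proposition A.4 therefore gives $|G(s)|^2\le\lambda^{v(s)}$ for all $s>0$. Thus

$$|F_h(\omega)|^2\lambda^{s^2}\le C\lambda^{m_*-\epsilon}\qquad\text{for }a'\le s^2\le2 .$$

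This region has volume $O(N^{d/2})$. The region $s^2>2$ contributes at most $CN^C\lambda^2$, because $F_h$ grows polynomially. Adding (A.1) completes the proof. ∎

Next we construct a function that the sampled features cannot detect.

**Proposition A.2.** Let Assumption 3.3 hold, let $M=\lambda^{-a+o(1)}$ with $0<a<\theta(\alpha)$, and let $\epsilon_0>0$. There are deterministic $h=h_\lambda\in L^2$ with

$$\|h\|\le1,\qquad\langle h,\mathcal Lh\rangle\ge\lambda^{E_\alpha(a)+\epsilon_0},\qquad\langle h,\mathcal L_Mh\rangle\le\lambda\quad\text{w.h.p.}$$

*Proof.* By continuity, choose $\beta\in(\alpha,2)$ and $a'\in(a,\theta(\beta))$ with $E_\beta(a')\le E_\alpha(a)+\epsilon_0/2$. Let $\epsilon=1/K$ with $K$ a large integer. Take $v$ and $G$ from Propositions A.4 and A.5 for the parameters $(\beta,a')$. Take $\psi$ and $H$ from Proposition A.7, with $Y$ and $\varsigma$ as defined before Proposition A.6.

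*Step 1: the test function.* Let $\mathfrak m$ be the signed measure with Lebesgue density

$$\frac{\psi(\sqrt{2N}|x|)\,Y(x/|x|)}{|\mathbb S^{d-1}|\,|x|^d}.$$

This density is bounded by $CN^{d/2}\lambda^{-(d+6)\epsilon}$ and is supported in $|x|\le CN^{\varsigma-1/2}$. The radius tends to zero for the tanh family and stays bounded for the erf family. By Assumption 3.3, $h_0=d\mathfrak m/d\rho_X$ exists and $\|h_0\|\le\lambda^{-(d+7)\epsilon}$.

In the odd case $\mathfrak m$ is odd. In the even case it is even and has total mass zero. In both cases it annihilates the affine part of $\sigma(\omega^\top x)$, and also the function $\sigma'(\omega^\top x)$. For $\xi'$ uniform on the sphere, rotation invariance gives $\mathbb E[Y(\xi')\sigma_0(u\,\xi^\top\xi')]=Y(\xi)\bar\sigma(u)$. Polar coordinates therefore yield

$$F_0(\omega):=\int\sigma(\omega^\top x)\,d\mathfrak m(x)=Y(\xi)H(s),\qquad F_{h_0}=(F_0,\ \tau\nabla F_0,\ 0).$$

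*Step 2: the empirical form.* For $s^2\le a'$ we have $v(s)=1-s^2$. Propositions A.5(b) and A.7 give

$$|F_{h_0}|^2\le C\big(H^2/s^2+H'^2\big)\le CN^4\lambda^{1-s^2-\epsilon}.$$

Hence $\int_{\mathcal B_{a'}}|F_{h_0}|^2d\mu\le\lambda^{1-2\epsilon}$. The probability that some $\omega_m$ lies outside $\mathcal B_{a'}$ is at most $CMN^{d/2}\lambda^{a'}$, which tends to zero. By Markov's inequality, $\langle h_0,\mathcal L_Mh_0\rangle\le\lambda^{1-3\epsilon}$ w.h.p.

*Step 3: the population form.* Let $s_*\in[\sqrt{a'},1]$ minimize $v(s)+s^2$. Since $v$ is nonincreasing, $v(s)+s^2\le E_\beta(a')+3\epsilon$ on $[s_*,s_*+\epsilon]$. If $\epsilon$ is small, Propositions A.5(c) and A.7 give $H\ge G/2$ on this interval. Integrating $F_0^2$ over the corresponding shell, we obtain

$$\langle h_0,\mathcal Lh_0\rangle\ge\lambda^{E_\beta(a')+C'\epsilon},$$

where $C'$ depends only on $a$. For $K$ large enough, $h=\lambda^{(d+7)\epsilon}h_0$ has all three properties. ∎

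*Proof of Theorem 3.4.* For part 1, choose $\beta<\alpha$ and $a'$ with $\theta(\beta)<a'<\min(a,1)$. Formula (A.3), with parameter $\theta(\beta)$, shows that $m_*>1$. Apply Proposition A.1 with $\epsilon<m_*-1$.

For part 2, note that $m_*\ge E_\beta(a')$, and take $(\beta,a')$ close to $(\alpha,a)$.

For part 3 it remains to bound $\Delta_M$ from below. If $a<\theta(\alpha)$, insert the function of Proposition A.2 into (2.3). If $a\ge\theta(\alpha)$, insert a fixed $h$ with $\langle h,\mathcal Lh\rangle>0$. The law of large numbers then gives $\Delta_M(\lambda)\ge\lambda/2$ w.h.p.

The bound on $\mathcal N$ is part of Proposition A.8. ∎

We now pass from approximation to learning.

**Proposition A.3.** In the setting of Theorem 3.5, uniformly under Assumption 3.2,

$$\|g_\rho-f^M_\lambda\|^2+\lambda|\widehat w|^2=O_P\big(R^2\Delta_M(\lambda)^{2r}+Q^2\mathcal N(\lambda)/n\big).$$

*Proof.* Write $\Delta=\Delta_M(\lambda)$. By (2.3), $\mathcal L/\Delta\preceq1+\mathcal L_M/\lambda$. The map $u\mapsto u^{2r}$ is operator monotone, so

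$$(\mathcal L/\Delta)^{2r}\preceq(1+\mathcal L_M/\lambda)^{2r}\preceq1+\mathcal L_M/\lambda .$$

Let $w$ minimize $\|g_\rho-Sw\|^2+\lambda|w|^2$. It does not depend on the data, and

$$\|g_\rho-Sw\|^2+\lambda|w|^2=\langle g_\rho,(1+\mathcal L_M/\lambda)^{-1}g_\rho\rangle\le R^2\Delta^{2r}.\tag{A.2}$$

Let $\bar g=(g_\rho(x_j))_j$ and $\varepsilon=\mathbf y-\bar g$. Then

$$\widehat w-w=-\big(1-\widehat\Sigma\phi_\lambda(\widehat\Sigma)\big)w+\phi_\lambda(\widehat\Sigma)\widehat S^*(\bar g-\widehat Sw)+\phi_\lambda(\widehat\Sigma)\widehat S^*\varepsilon .$$

The operator $(\widehat\Sigma+\lambda)^{-1/2}\widehat S^*$ is a contraction. On the event of Proposition A.11, Definition 2.2 therefore gives

$$|(\Sigma+\lambda)^{1/2}(\widehat w-w)|\le8D\Big(\sqrt\lambda|w|+\|\bar g-\widehat Sw\|_n+|(\Sigma+\lambda)^{-1/2}\widehat S^*\varepsilon|\Big).$$

Condition on the features. The second term in the bracket has second moment $\|g_\rho-Sw\|^2$. The third has second moment at most $\frac{Q^2}n\operatorname{tr}\mathcal L_M(\mathcal L_M+\lambda)^{-1}$. By concavity, this trace has expectation at most $\mathcal N(\lambda)$. The square of the left-hand side equals $\|S(\widehat w-w)\|^2+\lambda|\widehat w-w|^2$. Markov's inequality and (A.2) finish the proof. ∎

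*Proof of Theorem 3.5.* Parts 1 and 2 follow from Proposition A.3 and Theorem 3.4.

For part 3, write $E=E_\alpha(a)$. Let $u_*<1$ be a maximizer in (3.1), and put $\chi_*=\chi_\alpha(u_*)>0$. Using $u_*$ as a trial point for the width exponent $a/(1+\epsilon)$ gives

$$(1+\epsilon)\,E_\alpha\Big(\frac a{1+\epsilon}\Big)\le E+\epsilon-\epsilon\chi_* .$$

Apply Proposition A.2 at level $\lambda^{1+\epsilon}$, with width exponent $a/(1+\epsilon)$ and a small $\epsilon_0$. We obtain a deterministic $h$ with $\|h\|\le1$,

$$\langle h,\mathcal Lh\rangle\ge\lambda^{E+\epsilon-\epsilon\chi_*/2},\qquad\text{and}\qquad\langle h,\mathcal L_Mh\rangle\le\lambda^{1+\epsilon}\quad\text{w.h.p.}$$

Put $g_n=\mathcal Lh/\langle h,\mathcal Lh\rangle^{1/2}$. This target satisfies the source condition with $r=1/2$ and $R=1$, and $\langle g_n,h\rangle^2=\langle h,\mathcal Lh\rangle$.

Since $tE<1$, we have $\mathcal N(\lambda)/n\le\lambda^E$ for large $n$. Proposition A.3 and Theorem 3.4 then give $\lambda|\widehat w|^2\le\lambda^{E-\epsilon\chi_*/4}$ w.h.p. Consequently,

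$$\langle f^M_\lambda,h\rangle^2\le|\widehat w|^2\langle h,\mathcal L_Mh\rangle\le\lambda^{E+\epsilon-\epsilon\chi_*/4}=o\big(\langle g_n,h\rangle^2\big).$$

Hence, w.h.p., $\|g_n-f^M_\lambda\|^2\ge\langle g_n-f^M_\lambda,h\rangle^2\ge\frac14\langle g_n,h\rangle^2\ge\lambda^{E+\epsilon}$. ∎

### A.2 Appendix II

Fix $0<\beta<2$ and $0<a\le\theta(\beta)$. Abbreviate $\theta=\theta(\beta)$ and $\chi=\chi_\beta$. On the sector $\Omega=\{z\ne0:|\arg z|\le\beta\}$ define, for $q>0$,

$$\varpi_q(z)=1-\frac2\pi\operatorname{Re}\arccos\Big((\sqrt q/z)^{\pi/(2\beta)}\Big).$$

On the closed right half-plane, the real part of the principal arccosine is continuous and takes values in $[0,\pi/2]$. It is harmonic off $[1,\infty)$, vanishes on $[1,\infty)$, and equals $\pi/2$ on the imaginary axis. Thus $\varpi_q:\Omega\to[0,1]$ is continuous, vanishes on the sides of the sector, and is harmonic in the interior away from $(0,\sqrt q]$. For $s>0$ we have $\varpi_q(s)=1-\chi(q/s^2)$.

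Let $\nu$ be the probability measure with density $1/\theta$ on $(0,a)$ and an atom of mass $1-a/\theta$ at $a$. Set $v=\int\varpi_q\,d\nu(q)$.

**Proposition A.4 (Propagation of smallness).**

1. On $(0,\infty)$ the function $v$ is nonincreasing, and $v(s)=1-s^2$ for $s^2\le a$. Moreover $\min_{s>0}(v(s)+s^2)=E_\beta(a)$, and the minimum is attained in $[\sqrt a,1]$. Finally, $E_\beta(a)/a\to\infty$ as $a\to0$.
2. Let $G$ be holomorphic near $\Omega$ with $|G|\le1$ on $\Omega$. If $|G(s)|^2\le\lambda^{1-s^2}$ for $0<s\le\sqrt a$, then $|G(s)|^2\le\lambda^{v(s)}$ for all $s>0$.

*Proof.* Each $\varpi_q$ is nonincreasing on $(0,\infty)$, and

$$v(s)=1-\Big(1-\frac a\theta\Big)\chi(a/s^2)-\frac{s^2}\theta\int_0^{a/s^2}\chi .$$

For $s^2\le a$ this equals $1-s^2$. For $u=a/s^2\le1$ it gives

$$v(s)+s^2=1-\Big(1-\frac a\theta\Big)\chi(u)+\frac a{\theta u}\int_u^1\chi .\tag{A.3}$$

So the minimum is $E_\beta(a)\le1$, and it is attained at some $s\ge\sqrt a$. As $v\ge0$, this point satisfies $s\le1$.

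Fix $A>1$. If $s^2\le Aa$, then $v(s)\ge(1-a/\theta)(1-\chi(1/A))$, which exceeds $Aa$ for small $a$. If $s^2>Aa$, then $v(s)+s^2>Aa$. Hence $E_\beta(a)\ge Aa$ for small $a$.

For part 2, assume $G\not\equiv0$. The function $\log|G|^2+Nv$ is subharmonic and bounded above on the open sector slit along $(0,\sqrt a]$. Its upper limit is at most $0$ at every boundary point except possibly $0$ and $\infty$. A subharmonic function that is bounded above obeys the maximum principle on such a domain even when finitely many boundary points are excepted (Ransford, 1995, Theorem 3.6.9). So $\log|G|^2+Nv\le0$. ∎

This bound is nearly attained by a product of Chebyshev functions of imaginary degree.

**Proposition A.5 (Extremal function).** Let $\epsilon=1/K$ with $K\in\mathbb N$. There is a function $G$, holomorphic for $|\arg z|<\beta$ and real on $(0,\infty)$, such that

- (a) $|G(z)|\le\lambda^{-4\epsilon}\exp(-\epsilon N\log^2|z|)$;
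- (b) $|G(s)|/s+|G'(s)|\le CN^2\lambda^{(v(s)-\epsilon)/2}$ for $s>0$;
- (c) $G(s)\ge2^{-K}\lambda^{(v(s)+\epsilon)/2+\epsilon\log^2s}$ for $s\ge\sqrt a$.

*Proof.* Let $q_j\in(0,a]$ be the $j/K$-quantile of $\nu$, and put $\tilde v=\frac1K\sum_{j=1}^K\varpi_{q_j}$. The map $q\mapsto\varpi_q(s)$ is monotone with values in $[0,1]$. Hence $|\tilde v-v|\le\epsilon$ on $(0,\infty)$.

Let $L=\epsilon N/\pi\ge1$ and $P(\zeta)=\cosh(L\arccos\zeta)$. The two boundary values of $\arccos$ on $[1,\infty)$ differ only in sign, so $P$ is holomorphic for $\operatorname{Re}\zeta>0$. Define

$$G(z)=\lambda^{1/2}\,e^{-\epsilon N\log^2z}\prod_{j=1}^KP\Big((\sqrt{q_j}/z)^{\pi/(2\beta)}\Big).$$

From $|P(\zeta)|\le\exp(L\operatorname{Re}\arccos\zeta)$ we get $|G(z)|\le|e^{-\epsilon N\log^2z}|\,\lambda^{\tilde v(z)/2}$. Since $\tilde v\ge0$ and $|\arg z|<2$, this proves (a).

For $s\ge\sqrt a$ all the arccosines are real, and $\cosh u\ge e^u/2$ proves (c).

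For (b), let $\zeta>0$ and $A=\arccos\zeta$. Then $\zeta P'(\zeta)=-L\sinh(LA)\cot A$. If $A$ is real, the modulus of this expression is at most $L^2e^{LA}$. If $A=\pm iu$ with $u>0$, it equals $L|\sin Lu|\coth u\le2L^2$. Therefore

$$|G(s)|+|sG'(s)|\le CN^2(1+|\log s|)\,e^{-\epsilon N\log^2s}\,\lambda^{\tilde v(s)/2}.$$

Divide by $s$, and use that $s^{-1}(1+|\log s|)e^{-\log^2s}$ is bounded. ∎

It remains to realize $G$ with the activation. For the six activations write $\sigma=\sigma_0+\text{affine}$, as in Examples 1 and 2. Then $\sigma_0(0)=0$, and all derivatives of $\sigma_0$ of positive order are bounded. There are two cases.

- *Odd case* (tanh, sigmoid, erf). Here $\sigma_0$ is odd and the affine part is constant. Put $k_0=1/2$ and $Y(\xi)=\xi_1$.
- *Even case* (softplus, SiLU, GELU). Here $\sigma_0$ is even. Put $k_0=3/2$ and $Y=1$.

Let $\varsigma=0$ for the tanh family and $\varsigma=1/2$ for the erf family. With $\xi$ uniform on $\mathbb S^{d-1}$, set

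$$\bar\sigma(u)=\mathbb E[Y(\xi)\sigma_0(u\xi_1)],\qquad m(\zeta)=\int_0^\infty\bar\sigma(u)\,u^{-\zeta-1}du .$$

The integral converges absolutely for $|\operatorname{Re}\zeta-k_0|<1/2$.

**Proposition A.6 (Mellin symbol).** The function $1/m$ extends holomorphically to a neighbourhood of $\{\operatorname{Re}\zeta\ge k_0\}$. For each $\beta_0>\alpha$ there is a $C$ such that

$$|1/m(k+i\eta)|\le C^kk^{\varsigma k}e^{\beta_0|\eta|}\qquad(k\ge k_0,\ \eta\in\mathbb R).$$

*Proof.* First consider the transform $m_0$ of $\sigma_0$ itself. From $\tanh u=\sum_{j\text{ odd}}2u/(u^2+\pi^2j^2/4)$ we obtain

$$m_0(\zeta)=\frac{\pi\,(2/\pi)^{\zeta+1}}{\cos(\pi\zeta/2)}\sum_{j=1,3,5,\dots}j^{-\zeta-1}.$$

For $\operatorname{Re}\zeta\ge1/2$, the terms with $j\ge3$ have total modulus at most $\frac12\int_2^\infty u^{-3/2}du=2^{-1/2}$, by convexity. So the series is bounded away from zero, and $1/m_0$ satisfies the claim with $\varsigma=0$.

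For erf, integration by parts gives $m_0(\zeta)=\Gamma(\frac{1-\zeta}2)/(\sqrt\pi\,\zeta)$. By the reflection formula,

$$1/m_0(\zeta)=\pi^{-1/2}\,\zeta\,\Gamma\Big(\frac{1+\zeta}2\Big)\cos\frac{\pi\zeta}2 .$$

Rotating the contour in Euler's integral gives $|\Gamma(x+iy)|\le\Gamma(x)(\cos\vartheta)^{-x}e^{-\vartheta|y|}$ for $x>0$ and $0<\vartheta<\pi/2$. Taking $\vartheta$ close to $\pi/2$ proves the claim for $1/m_0$, with $\varsigma=1/2$ and any $\beta_0>\pi/4$.

The other four functions $\sigma_0$ arise from these two by scalar multiples, dilation, multiplication by $u$, and integration from $0$. The last three operations replace $m_0(\zeta)$ by $c^\zeta m_0(\zeta)$, $m_0(\zeta-1)$ and $m_0(\zeta-1)/\zeta$, respectively.

Finally, $m(\zeta)=m_0(\zeta)\,\mathbb E|\xi_1|^{\zeta+\iota}$, with $\iota=1$ in the odd case and $\iota=0$ in the even case. Here

$$\mathbb E|\xi_1|^\zeta=\frac{\Gamma(d/2)\,\Gamma((\zeta+1)/2)}{\sqrt\pi\,\Gamma((\zeta+d)/2)} .$$

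By Stirling's formula, the reciprocal of this function is holomorphic and polynomially bounded for $\operatorname{Re}\zeta>0$. Polynomial factors are absorbed into the stated bound, because $\beta_0>\alpha$ is arbitrary. ∎

**Proposition A.7 (Deconvolution).** Let $\alpha<\beta<2$, and let $G$ be as in Proposition A.5. There is a real function $\psi$, supported in $[\lambda^\epsilon/2,\,CN^\varsigma]$, with $|\psi|\le C\lambda^{-6\epsilon}$ and $\int\psi(u)\,du/u=0$, such that $H(s)=\int\psi(u)\bar\sigma(su)\,du/u$ satisfies

$$|H(s)-G(s)|/s+|H'(s)-G'(s)|\le C\lambda^2\qquad(0<s\le2).$$

*Proof.* *Step 1: exact inversion.* Choose $\alpha<\beta_0<\beta_1<\beta$. By (a), the transform $\widetilde G(\zeta)=\int_0^\infty G(s)s^{-\zeta-1}ds$ is entire. Rotating the path to the ray $\arg z=-\beta_1\operatorname{sign}\eta$ gives

$$|\widetilde G(k+i\eta)|\le C\lambda^{-4\epsilon}\exp\Big(\frac{k^2}{4\epsilon N}-\beta_1|\eta|\Big).$$

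By Proposition A.6, the integral

$$\psi_0(u)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=k}\frac{\widetilde G(\zeta)}{m(\zeta)}\,u^{-\zeta}d\zeta$$

converges absolutely and does not depend on $k\ge k_0$. It is real by conjugation symmetry. Fubini's theorem on the line $k=k_0$ and Mellin inversion give

$$\int_0^\infty\psi_0(u)\,\bar\sigma(su)\,\frac{du}u=G(s).\tag{A.4}$$

The choices $k=k_0$ and $k=N$ give, for some $C_2\ge1$,

$$|\psi_0(u)|\le C\lambda^{-4\epsilon}u^{-k_0},\qquad|\psi_0(u)|\le(C_2N^\varsigma/u)^N.\tag{A.5}$$

*Step 2: truncation.* Put $\delta=\lambda^\epsilon$, $U=e^2C_2N^\varsigma$ and $\ell=2K+5$. Define

$$c_0=-\int_\delta^U\psi_0(u)\frac{du}u,\qquad c_j=\int_0^\delta\psi_0(u)\Big(\frac u\delta\Big)^j\frac{du}u\quad(k_0<j\le\ell).$$

In the even case also put $c_1=0$. By (A.5), $|c_j|\le C\lambda^{-6\epsilon}$ for all $j$.

The Gram matrix of $1,u,\dots,u^\ell$ in $L^2([\frac12,1],du/u)$ is invertible. Hence there is a function $\psi_1$, supported in $[\delta/2,\delta]$, with $|\psi_1|\le C\lambda^{-6\epsilon}$ and

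$$\int\psi_1(u)\Big(\frac u\delta\Big)^j\frac{du}u=c_j\qquad(0\le j\le\ell).\tag{A.6}$$

Let $\psi=\psi_1+\psi_0\mathbf 1_{(\delta,U]}$. It has the required support, size and mean.

*Step 3: the error.* We may differentiate (A.4) under the integral, by (A.5) and because $\bar\sigma'(0)=0$ in the even case. This gives

$$H'(s)-G'(s)=\int_0^\delta(\psi_1-\psi_0)(u)\,\bar\sigma'(su)\,du-\int_U^\infty\psi_0(u)\,\bar\sigma'(su)\,du .$$

By (A.5), the second integral has modulus at most $CUe^{-2N}/(N-1)\le C\lambda^2$.

In the first integral, expand $\bar\sigma'$ at $0$ up to degree $\ell-1$. Only the monomials $u^{j-1}$ with $k_0<j\le\ell$ occur, and their contributions vanish by (A.6). The remainder is $O(u^\ell)$ for $s\le2$. It contributes at most $C\lambda^{-6\epsilon}\delta^{\ell+1}=C\lambda^2$.

Since $H(0+)=G(0+)=0$, integration gives the bound on $H-G$. ∎

**Proposition A.8 (Local polynomials).** Let Assumption 3.1 hold, and put $\Phi(\omega)=(\varphi^{(i)}(\cdot,\omega))_{i\le p}\in(L^2)^p$. Let $\eta>0$, and let $\ell$ be an integer with $\eta(\ell+1)>1$. On every cube $I$ of side $\lambda^\eta$ that meets $\mathcal B_2$, there is an $(L^2)^p$-valued polynomial $\Phi_I$ of degree at most $\ell$ with

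$$\sup_{\omega\in I}\|\Phi(\omega)-\Phi_I(\omega)\|\le\lambda.\tag{A.7}$$

Moreover, $\mathcal N(\lambda)=O(\lambda^{-b})$ for every $b>0$.

*Proof.* The $\omega$-derivatives of $\varphi^{(i)}$ of order $\ell+1$ are bounded pointwise by $C|A_i||J|^{\ell+1}(1+|\omega||J|)^C$. Taylor's formula and the moment conditions give an error of at most $CN^C\lambda^{\eta(\ell+1)}\le\lambda$.

Cover $\mathcal B_2$ by a grid of such cubes. Let $\Pi$ be the orthogonal projection onto the span of all components of all coefficients of the $\Phi_I$. Its rank $k$ is at most $CN^{d/2}\lambda^{-d\eta}$. By (A.7) and the Gaussian tail bound,

$$\operatorname{tr}(1-\Pi)\mathcal L=\int\|(1-\Pi)\Phi\|^2d\mu\le CN^C\lambda^2\le\lambda .$$

So the eigenvalues of $\mathcal L$ after the $k$-th sum to at most $\lambda$, and $\mathcal N(\lambda)\le k+1$. Now take $\eta<b/d$. ∎

### A.3 Appendix III

**Proposition A.9 (Matrix Chernoff bound; Tropp, 2012, Theorem 1.1).** Let $X_j$ be independent positive semidefinite $k\times k$ matrices of norm at most $B$. Suppose that $\sum_j\mathbb EX_j\succeq m_0$. Then $\sum_jX_j\succeq m_0/2$ with probability at least $1-k\exp(-m_0/(8B))$.

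The next argument is the stability argument for least squares of Cohen et al. (2013), applied on one cube.

**Proposition A.10.** Let $\nu$ be a probability measure on $\mathbb R^d$, and let $\nu_m$ be the empirical measure of $m$ independent samples from it. Suppose that on a cube $I$ the measure $\nu$ has a positive density that varies by a factor of at most $B$. There is a $C_0=C_0(d,\ell,B)$ such that the following holds with probability at least $1-C_0\exp(-m\nu(I)/C_0)$. Every measurable $F:I\to\mathbb R^p$ within uniform distance $\delta$ of a polynomial map of degree at most $\ell$ satisfies

$$\int_I|F|^2d\nu\le8\int_I|F|^2d\nu_m+8\delta^2\big(\nu(I)+\nu_m(I)\big),\tag{A.8}$$

$$\sup_I|F|^2\le C_0\Big(\frac1{\nu(I)}\int_I|F|^2d\nu+\delta^2\Big).\tag{A.9}$$

*Proof.* Rescale $I$ to the unit cube and use the equivalence of norms. This gives $\sup_IP^2\le C\nu(I)^{-1}\int_IP^2d\nu$ for all polynomials $P$ of degree at most $\ell$. Inequality (A.9) follows by the triangle inequality.

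Let $\mathbf P$ be the vector formed by an $L^2(\nu|_I)$-orthonormal basis of these polynomials, extended by zero outside $I$. The same estimate gives $|\mathbf P|^2\le C/\nu(I)$. Apply Proposition A.9 to the matrices $\mathbf P\mathbf P^\top$ at the sample points. With the stated probability, $\int_IP^2d\nu\le2\int_IP^2d\nu_m$ for all $P$. Two applications of $|u+u'|^2\le2|u|^2+2|u'|^2$ give (A.8). ∎

**Proposition A.11.** In the setting of Theorem 3.5, w.h.p. $\widehat\Sigma\preceq\kappa^2$ and $\Sigma+\lambda\preceq8(\widehat\Sigma+\lambda)$.

*Proof.* The variable $\operatorname{tr}\widehat\Sigma=\frac1{nM}\sum_{j,m,i}\|\varphi^{(i)}(x_j,\omega_m)\|_{\mathcal Y}^2$ has mean $\operatorname{tr}\mathcal L<\kappa^2$ and variance $O(1/n+1/M)$. This proves the first claim.

Since $M$ is polynomial in $n$, w.h.p. $\max_m|\omega_m|\le\log n$. We condition on such features.

*Case $t<1$.* Write $\widehat\Sigma=\frac1n\sum_jB(x_j)$, where $B(x)\succeq0$ and $\mathbb EB(x)=\Sigma$. By Assumption 3.1, $\operatorname{tr}B(x)\le(\log n)^CW(x)$ for a fixed function $W$ with finite moments of all orders. Let $B'=B\,\mathbf 1\{W\le n^{(1-t)/2}\}$. Then $\mathbb E(B-B')\preceq\lambda/2$ for large $n$. The matrices

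$$(\Sigma+\lambda)^{-1/2}\big(B'(x_j)+\lambda\big)(\Sigma+\lambda)^{-1/2}$$

have mean $\succeq1/2$ and norm at most $n^{(1+t)/2+o(1)}$. By Proposition A.9, $\widehat\Sigma+\lambda\succeq(\Sigma+\lambda)/4$ with probability at least $1-pM\exp(-n^c)$.

*Case of a cube.* Split the support of $\rho_X$ into $\lceil n^{1/(2d)}\rceil^d$ equal cubes. Each has mass at least $cn^{-1/2}$. Choose $\ell$ with $(\ell+1)/(2d)>t$. By the Cauchy–Schwarz inequality, the $x$-derivatives of $Sw$ of order $\ell+1$ are bounded by $C(\log n)^C|w|$. So on each small cube, $Sw$ is within $\lambda|w|$ of a polynomial of degree $\ell$. Summing (A.8) over the cubes gives, w.h.p. and for all $w$,

$$\|Sw\|^2\le8\|\widehat Sw\|_n^2+16\lambda^2|w|^2 .$$

For small $\lambda$ this implies the second claim. ∎
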